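# Field-Size Dependence of the Decoding Success Probability of Sparse Random Linear Network Coding: A Threshold at Seven Packets and a Universality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—In sparse random linear network coding, a receiver holding $m$ coded packets recovers $n\le m$ source packets with probability $P(n,m)$. This is the probability that an $n\times m$ matrix over $F_q$, with independent entries of sparsity $p_0$, has full rank. We settle the search for a closed form of $P(n,m)$ that is valid as $q$ varies. First, $P(n,m)$ is a rational function of $q$ and $p_0$ if and only if $n\le 6$. Second, its dependence on $q$ is universal along every sequence of sizes with $n\to\infty$, including square matrices. For any system of polynomial equations with integer coefficients, the number of solutions over $F_q$ is, for all but finitely many $q$, a fixed finite linear combination of probabilities from that sequence at various sparsities, with coefficients rational in $q$. Consequently, given any finite list of auxiliary functions of $q$, for all large $n$ no arithmetic expression in $q$, these functions and periodic functions of $q$ equals $P(n,m)$, except for at most $nm$ values of $p_0$.

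**Index Terms**—Sparse random linear network coding, sparse matrices, decoding success probability, weight enumerators, universality.

## I. Introduction

Random linear network coding (RLNC) protects a multicast transmission against erasures by sending random linear combinations of the source packets. Sparse RLNC (SRLNC) sets most coefficients to zero in order to lower the decoding cost [2], [3]. A designer then has to choose the generation size $n$, the number of coded packets, the field size $q$ and the sparsity $p_0$.

The quantity that guides this choice is the probability $P(n,m)$ that $m$ received packets suffice for decoding. For RLNC it equals $\prod_{j=0}^{n-1}(1-q^{j-m})$. Chen, Lu and Dong [1] pose the problem of finding an exact expression for SRLNC in terms of all four parameters. As a route to it, they propose finding the exact law of an entry of the inverse of a sparse random matrix.

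In the asymptotic setting, much is known. Kahn and Komlós [4] and Cooper [5] gave conditions under which the nonsingularity probability or the rank distribution has the same limit as for uniform entries. Lee [6] located the sharp sparsity threshold for such behavior over prime fields. Coja-Oghlan *et al.* [7] determined the limiting normalized rank for bounded average degrees.

In the non-asymptotic setting, Blömer *et al.* [8] gave a lower bound, and approximations were derived in [1], [3], [9], [10]. Chen *et al.* [11] later wrote $P(n,m)$ exactly, but through sums over all full rank matrices over $F_q$, and left the simplification of these sums open. The equivalent combinatorial problem is to count matrices by rank and Hamming weight. Migler *et al.* [12] raised it, and obtained the mean weight and the distribution in rank one.

In addition, there is work on matrices whose zero positions are prescribed. Stembridge [13] showed that the number of invertible $7\times7$ matrices supported on the incidences of the Fano plane depends on the parity of $q$. Using the ideas behind Mnëv's universality theorem [15], Belkale and Brosnan [14] showed that counts of symmetric matrices with prescribed zeros and rank generate the point counts of all schemes, once suitable polynomials in $q$ are inverted. These results rely on specially designed supports. They do not decide the question for SRLNC, which averages over all supports. Indeed, averaging often restores rationality in $q$. It does so for RLNC, for the mean weight [12], and for the average kernel size on any support [16].

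In this paper, we determine how $P(n,m)$ depends on $q$. The main contributions are the following.

- For $m\ge n$, we prove that $P(n,m)$ is a rational function of $(q,p_0)$ if and only if $n\le6$ (Theorem 1). The same threshold holds for the law of an entry of the inverse matrix (Corollary 1).
- We prove that along any sequence of sizes $n\le m$ with $n\to\infty$, the probabilities $P(n,m)$, with the sparsity allowed to vary, span the point counts of all systems of integer polynomial equations (Theorem 2). The coefficients are rational functions of $q$, and finitely many $q$ may be excluded.
- We deduce that no finite list of auxiliary functions of $q$ yields an arithmetic expression for $P(n,m)$ when $n$ is large, apart from at most $nm$ sparsities. This holds even if congruence conditions on $q$ are allowed or, alternatively, if $q$ is restricted to powers of two (Corollary 2).

These results use no unproved hypotheses. They concern expressions that hold as $q$ varies, and make no claim about a single fixed field.

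Section II gives the system model. Section III contains the analysis, and Section IV gives explicit examples. Section V concludes. Three auxiliary lemmas are proved in the Appendix.

## II. System Model

We use the model of [1]. Each coded packet is a linear combination of $n$ source packets over $F_q$. The coefficients are independent, with

$$
\Pr\{g=t\}=\begin{cases}p_0,&t=0,\\[2pt] \dfrac{1-p_0}{q-1},&t\ne0.\end{cases}\tag{1}
$$

The coefficients of $m\ge n$ received packets form an $n\times m$ matrix $M$, and $P(n,m)=\Pr\{\operatorname{rk}M=n\}$. We write $P_q(n,m;p_0)$ when all parameters matter. If $T$ packets are sent over a link with erasure rate $\epsilon$, decoding succeeds with probability $\sum_{m=n}^T\binom Tm(1-\epsilon)^m\epsilon^{T-m}P(n,m)$. This polynomial in $\epsilon$ determines each of its terms $P(n,m)$ linearly, so we study $P(n,m)$.

The *weight* of a vector or matrix is its number of non-zero entries. Let $N_{r,w}(n,m)$ be the number of $n\times m$ matrices over $F_q$ of rank $r$ and weight $w$. Put

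$$
\theta=\frac{qp_0-1}{q-1},\qquad \pi(n,m)=\prod_{j=0}^{n-1}(1-q^{j-m}).
$$

Thus $\theta=0$ is RLNC.

Let $K=\mathbb R(q)$. Let $\mathcal F$ be the $K$-algebra of real functions on the prime powers, where two functions are identified if they differ at only finitely many $q$. A function of $q$, or of $(q,p_0)$, is *rational* if it agrees with one rational function for all but finitely many $q$. We write $f\simeq g$ if $f-g$ is rational. Let $\eta(q)$ be $1$ for even $q$ and $0$ for odd $q$. No non-zero rational multiple of $\eta$ is rational.

A *point count* is a function $q\mapsto\#X(F_q)$, where $X$ is a finite system of polynomial equations with integer coefficients and $\#X(F_q)$ is its number of solutions.

## III. Performance Analysis

### A. Previous Results Analysis

Let $p(i,n)$ be the probability that a random vector of length $n$ depends on $i$ other such vectors, given that these are independent. The analysis in [1] starts from the exact identity $P(n,m)=\prod_{i<n}(1-p(i,m))$ and approximates $p(i,m)$ by a rational function of $(q,p_0)$. Any finite recursion with rational coefficients and rational initial values also produces rational functions, provided its index set does not depend on $q$. It is therefore natural to ask whether some refinement of this kind is exact.

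Three obstacles prevent a direct use of [13], [14].

i) The irregular contributions of different supports may cancel, as they do at $p_0=1/q$.

ii) The probability $P(n,m)$ counts full rank matrices, whereas the constructions of [14], [15] rest on configurations in a plane, that is, on rank three.

iii) If $n$ is fixed and $m$ is free, then $P(n,m)$ is a finite sum of $m$-th powers, which interpolation can separate. If $m$ is tied to $n$, as when $m=n$, this is not available, and contributions of rows and columns can interfere.

We overcome i) by computing a coefficient in which the parity of $q$ survives, and by designing codes that are identified by their weight enumerators. We overcome ii) with an expansion around RLNC in which different ranks have different degrees in $q$. The main step is iii), which is treated in Lemmas 7 and 8.

### B. Two Exact Expansions

Let $U\le F_q^\ell$ be a subspace of dimension $k$. Its *rank function* $\rho(J)$ is the dimension of its projection to the coordinates $J\subseteq[\ell]$. Its *support* is the set of coordinates on which it does not vanish, and its *length* is the size of its support. Treating $q$ as an indeterminate, define its *weight polynomial*

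$$
W_U(z)=\sum_{J\subseteq[\ell]}q^{k-\rho(J)}(1-z)^{|J|}z^{\ell-|J|}\in\mathbb Z[q,z].\tag{2}
$$

It is unchanged when coordinates outside the support are deleted. The following lemma collects standard facts that go back to Greene [18].

**Lemma 1.** *At the actual field size, $W_U(z)=\sum_{u\in U}z^{\operatorname{wt}u}$. If $U$ has length $a$, then $W_U$ has degree $k$ in $q$ and degree $a$ in $z$, and its coefficient of $q^k$ is $z^a$. Also $W_U(0)=1$, and every non-zero coefficient of a power of $z$ has positive leading coefficient in $q$.*

*Proof:* Exactly $q^{k-\rho(J)}$ vectors vanish on $J$, which gives the first claim. The coefficient of $z^w$ in (2) is

$$
\sum_{|J|=\ell-w}\ \sum_{J'\supseteq J}(-1)^{|J'\setminus J|}q^{k-\rho(J')}.
$$

If some coordinate can be added to $J$ without increasing $\rho$, the inner terms cancel in pairs. Otherwise $J$ contains all coordinates outside the support, and the inner sum is monic of degree $k-\rho(J)$. The remaining claims follow. ∎

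We may therefore speak of the dimension and the length of a weight polynomial. The next lemma gives two expansions of $P(n,m)$. The second is an instance of Delsarte's MacWilliams identity for the rank metric [19]; see [20], [21] for related uses.

**Lemma 2.** *For $n\le m$, with $k=\dim U$,*

$$
P(n,m)=\sum_{U\le F_q^n}(-1)^kq^{\binom k2}\big(q^{-k}W_U(\theta)\big)^m.\tag{3}
$$

*Moreover, $P(n,m)=\pi(n,m)\sum_w c_w(n,m)\theta^w$, where*

$$
c_w(n,m)=\sum_{r=0}^{n}\frac{(-1)^rN_{r,w}(n,m)}{\prod_{j=0}^{r-1}(q^{m-j}-1)}.\tag{4}
$$

*Proof:* Let $\chi$ be a non-trivial additive character of $F_q$. Then (1) reads $\Pr\{g=t\}=q^{-1}\sum_b\theta^{\operatorname{wt}b}\chi(bt)$. Hence a column of $M$ is orthogonal to $U$ with probability $q^{-k}W_U(\theta)$. Möbius inversion over the subspaces of the left kernel gives (3).

The same character expansion gives

$$
P(n,m)=\pi(n,m)\sum_B\theta^{\operatorname{wt}B}\,\mathbb E\,\chi(\langle A,B\rangle),
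$$

where $A$ is a uniform full rank $n\times m$ matrix. By invariance under row and column operations, if $\operatorname{rk}B=r$ then the expectation is $S(r,m)/\prod_{j<r}(q^m-q^j)$. Here $S(r,m)$ is the sum of $\chi(A_{11}+\dots+A_{rr})$ over full rank $r\times m$ matrices.

The sum of $\chi(A_{rr})$ over the last row is $-q^{r-1}$ if the other rows vanish in column $r$, and is zero otherwise. Thus $S(r,m)=-q^{r-1}S(r-1,m-1)=(-1)^rq^{\binom r2}$, and (4) follows. ∎

### C. The Threshold at Seven Source Packets

There are 30 Fano planes on the set $[7]$, each regarded as a family $\Phi$ of seven triples. For $I\subseteq\Phi$, let $\rho_I$ be the rank function of seven distinct coplanar points whose collinear triples are exactly $I$. Let $\rho_I^*(J)=|J|-3+\rho_I([7]\setminus J)$ be its dual. The following lemma comes from Glynn's method for counting plane configurations [17].

**Lemma 3.** *For $n\le6$, the number of subspaces of $F_q^n$ with a given rank function is rational. For $n=7$, if $\Psi$ assigns a rational function to each rank function, then*

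$$
\sum_{U\le F_q^7}\Psi(\rho_U)\simeq\eta\,(q-1)^6\sum_\Phi\sum_{I\subseteq\Phi}(-1)^{7-|I|}\big(\Psi(\rho_I)+\Psi(\rho_I^*)\big).
$$

*Proof:* See the Appendix. ∎

The next lemma shows that small supports contribute only rational terms. Its elimination step is of the kind used in [13].

**Lemma 4.** *Let $S$ be a set of matrix positions. Suppose that $S$ meets at most six rows, or that $|S|\le20$, or that $|S|=21$ and $S$ meets at least eight rows. Then the number of matrices of any given rank whose non-zero positions are exactly $S$ is rational.*

*Proof:* See the Appendix. ∎

We can now locate the threshold and compute the first irregular term.

**Theorem 1.** *Let $m\ge n\ge1$. Then $P(n,m)$ is a rational function of $(q,p_0)$ if and only if $n\le6$. For $n\ge7$, the coefficients $c_0,\dots,c_{20}$ are rational and $c_{21}(n,m)\simeq\eta\,\tilde c(n,m)$, where*

$$
\tilde c(n,m)=30\cdot7!\binom n7\binom m7\frac{(q-1)^{13}q^{3m-15}}{\prod_{j=0}^6(q^{m-j}-1)}.\tag{5}
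$$

*For $n\ge7$, at most $nm$ values of $p_0$ make $q\mapsto P_q(n,m;p_0)$ rational.*

*Proof:* For $n\le6$, group the terms of (3) by rank function and apply Lemma 3.

Let $n=7$. Let $f_3$ and $f_4$ be the values of $q^{-k}W(\theta)$ for $\rho_\emptyset$ and $\rho_\emptyset^*$. Each triple in $I$ lowers the rank of one 3-set in $\rho_I$ and of one 4-set in $\rho_I^*$. By (2), the values for $\rho_I$ and $\rho_I^*$ are $f_3+|I|\delta_3$ and $f_4+|I|\delta_4$, where

$$
\delta_k=(q-1)q^{-k}(1-\theta)^k\theta^{7-k}.
$$

Lemma 3 and (3) now give

$$
P(7,m)\simeq30\eta\,(q-1)^6\big(q^6\nabla_4-q^3\nabla_3\big),\qquad
\nabla_k=\sum_{i=0}^7(-1)^{7-i}\binom7i(f_k+i\delta_k)^m.\tag{6}
$$

As a seventh finite difference, $\nabla_k=7!\binom m7\delta_k^7f_k^{m-7}+O(\delta_k^8)$. We have $\delta_3^7=O(\theta^{28})$ and $f_4=q^{-4}+O(\theta)$. Hence the coefficient of $\theta^{21}$ on the right of (6) is

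$$
30\cdot7!\binom m7\eta\,(q-1)^{13}q^{6-4m}.
$$

Dividing by $\pi(7,m)$ proves (5) for $n=7$.

For general $n\ge7$, split (4) according to the set of non-zero positions. By Lemma 4, $c_w$ is rational for $w\le20$, and only sets meeting exactly seven rows can make a non-rational contribution to $c_{21}$. The denominators in (4) do not involve $n$. Hence $c_{21}(n,m)\simeq\binom n7c_{21}(7,m)$, which is (5).

Since $\tilde c\ne0$, the coefficient $c_{21}$ is not rational, and neither is $P(n,m)$. Finally, $P(n,m)$ has degree at most $nm$ in $\theta$. If it were rational at $nm+1$ sparsities, interpolation would make every $c_w$ rational. ∎

The following corollary treats the two intermediate quantities of [1]. Let $H$ be an $n\times n$ matrix with entries distributed as in (1), and put $\iota_n=\Pr\{(H^{-1})_{11}\ne0\mid\det H\ne0\}$. By symmetry, $\iota_n$ determines the law of every entry of $H^{-1}$.

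**Corollary 1.** *For $0\le i<n$, the probability $p(i,n)$ is a rational function of $(q,p_0)$ if and only if $i\le5$. The probability $\iota_n$ is a rational function of $(q,p_0)$ if and only if $n\le6$.*

*Proof:* Put $P(0,m)=1$, and put $\tilde c(n,m)=0$ for $n\le6$. A rational function of $(q,\theta)$ has rational Taylor coefficients in $\theta$.

We have $1-p(i,n)=P(i+1,n)/P(i,n)$, which is rational for $i\le5$. For $i\ge6$, the $\eta$-term in its coefficient of $\theta^{21}$ is a non-zero multiple of $\tilde c(i+1,n)-\tilde c(i,n)$. This is non-zero by (5).

Write $P_n=P(n,n)$ and $\det H=H_{11}c+d$, where $c$ is the cofactor of $H_{11}$. Let $x=\Pr\{c\ne0,d=0\}$ and $y=\Pr\{c\ne0,d\ne0\}$. Then

$$
x+y=P_{n-1},\qquad \iota_nP_n=(1-p_0)x+\Big(1-\frac{1-p_0}{q-1}\Big)y.
$$

Differentiating with respect to the sparsity of one entry at a time gives $\partial P_n/\partial p_0=n^2\big(y/(q-1)-x\big)$. Eliminating $x$ and $y$, we obtain

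$$
\iota_nP_n=\Big(1-\frac1q\Big)P_{n-1}+\frac{\theta}{n^2}\frac{\partial P_n}{\partial\theta}.
$$

So $\iota_n$ is rational for $n\le6$. For $n\ge7$, put $\iota^0=(1-q^{-1})/(1-q^{-n})$. The coefficient of $\theta^{21}$ in $\iota_n$ is, up to a rational function, $\eta$ times

$$
\iota^0\,\tilde c(n-1,n-1)+\big(21/n^2-\iota^0\big)\,\tilde c(n,n).
$$

For $n=7$, only the second term is present, and it is non-zero. For $n\ge8$, the first term has the larger degree in $q$, because $\tilde c(n,n)$ has degree $19-4n$. ∎

### D. Universality for Large Generations

Theorem 1 leaves open the possibility that a few case distinctions or special functions would give an exact expression. We now rule this out.

A *pattern* $\tau$ on $s$ points specifies which triples are collinear. Let $A_\tau(q)$ count the $s$-tuples of distinct points in the projective plane over $F_q$ that have pattern $\tau$. Call $\tau$ *good* if $s\ge5$, no three of its first five points are collinear, and $A_\tau(q)>0$ for some $q$. The following lemma is the classical construction of von Staudt, which also underlies [14], [15].

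**Lemma 5.** *For every system $X$ there is a finite list of good patterns, possibly with repetitions, such that for all $q$*

$$
|PGL_3(F_q)|\,(q-2)(q-3)\,\#X(F_q)=\sum_\tau A_\tau(q).
$$

*Proof:* See the Appendix. ∎

For a weight polynomial $W$ of length $a$, let $Y_W(q)$ be the number of subspaces of $F_q^a$ with weight polynomial $W$. The next lemma stores a pattern in a weight polynomial with no terms of low positive degree.

**Lemma 6.** *For every good pattern $\tau$ there is a weight polynomial $W_0$, of dimension $3$ and some length $a$, such that:*

*(a) every non-constant term of $W_0$, as a polynomial in $z$, has degree greater than $a/2$;*

*(b) $Y_{W_0}$ is a non-zero rational multiple of $A_\tau$.*

*Proof:* Give point $i$ the multiplicity $\omega_i=2^i+2^{s+2}$ for $i\le5$, and $\omega_i=2^i$ for $5<i\le s$. Put $a=\sum_i\omega_i$. Distinct sets of points have distinct total multiplicities. A line $L$ contains at most two of the first five points, so its total multiplicity $\omega(L)$ is less than $a/2$.

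Take a realization of $\tau$, and form a $3\times a$ matrix in which point $i$ is repeated $\omega_i$ times. Let $W_0$ be the weight polynomial of its row space.

Any subspace of dimension $3$ and length $a$ arises in this way from some points with some multiplicities $\omega_i'$. Its non-zero vectors correspond, up to scalars, to the lines of the plane. With $y=1/z$, its weight enumerator is $1+(q-1)z^a\sum_Ly^{\omega'(L)}$. This proves (a). Moreover,

$$
\sum_Ly^{\omega'(L)}=q^2+q+1+(q+1)\sum_i(y^{\omega'_i}-1)+\sum_{L:\,|L|\ge2}\Big(y^{\omega'(L)}-1-\sum_{i\in L}(y^{\omega'_i}-1)\Big),
$$

where $|L|$ is the number of the given points on $L$. This formula holds over all extension fields, so it is an identity in the indeterminate $q$.

Suppose that the weight polynomial is $W_0$. The coefficient of $q$ in the formula determines the multiset $\{\omega_i'\}$, so we may label the points so that $\omega_i'=\omega_i$. Since subset sums are distinct, the last sum then determines the sets of points on lines with $|L|\ge2$. Hence the pattern is $\tau$. Counting generator matrices gives

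$$
Y_{W_0}(q)=\frac{a!}{\prod_i\omega_i!}\cdot\frac{(q-1)^a}{|GL_3(F_q)|}\,A_\tau(q).\qquad∎
$$

We next describe the weight enumerator of rank three matrices when both dimensions are variables. Choosing the non-zero rows and columns first shows that

$$
N_{r,w}(n,m)=\sum_{a,b\le w}\binom na\binom mb C_{r,w,a,b}(q),\tag{7}
$$

where $C_{r,w,a,b}$ counts the $a\times b$ matrices of rank $r$ and weight $w$ with no zero row or column. So $N_{r,w}$ is a polynomial in $n$ and $m$.

Fix an integer $\Delta\ge1$. For a weight polynomial $W$, let $\hat W$ be its part of degree at most $\Delta$ in $z$. For a variable $m$, we interpret $\hat W^m$ as the power series $\exp(m\log\hat W)$ in $z$. The following lemma writes the enumerator as a finite sum of such powers, with multipliers whose degrees in $n$ and $m$ grow slowly.

**Lemma 7.** *There is an identity of power series in $z$,*

$$
\sum_wN_{3,w}(n,m)z^w=\sum_{(W,W')}g_{W,W'}\,\hat W^m\,\hat W'^{\,n}.\tag{8}
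$$

*The sum is over a finite set of pairs of weight polynomials, independent of $q$, with $\dim W+\dim W'\le3$. The series $g_{W,W'}$ have the following properties.*

*(a) The coefficient of $z^w$ in $g_{W,W'}$ is a polynomial in $n,m$ of total degree at most $2w/\Delta+6\Delta+3\Delta^2$, whose coefficients are functions of $q$.*

*(b) If $W$ has dimension $3$ and length $a\le\Delta$, then $g_{W,1}=\binom naY_W$ and $g_{1,W}=\binom maY_W$.*

*Proof:* Call a vector *light* if its weight is at most $\Delta$, and *heavy* otherwise. Given an $n\times m$ matrix $B$ of rank three, define the following.

- $U_1$ is the span of the light columns, and $R$ is its support.
- The *free rows* are the light rows outside $R$. Their span is $U_2$, and $C$ is its support.
- $R'$ is the set of rows that are not free, $C'$ is the set of heavy columns, and $B_0$ is the submatrix on $R'\times C'$.

Each of $U_1,U_2$ is spanned by at most three light vectors, so $|R|,|C|\le3\Delta$. Rows outside $R$ vanish on all light columns, so $C\subseteq C'$. The rows of $B_0$ outside $R$ and the columns of $B_0$ outside $C$ are heavy. Finally,

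$$
\operatorname{rk}\begin{pmatrix}B_0&\text{basis of }U_1\\ \text{basis of }U_2&0\end{pmatrix}=3,\tag{9}
$$

which implies $\dim U_1+\dim U_2\le3$.

Call any data $(R',C',B_0,U_1,U_2)$ with these properties a *skeleton*. The matrices with a given skeleton are obtained by two independent choices:

1. The columns outside $C'$ are light vectors that span $U_1$.
2. The rows outside $R'$ are light vectors that span $U_2$ and make every column in $C$ heavy.

Let $B_0$ have $a_0$ rows, $b_0$ columns and weight $w_0$. Counting heavy rows and heavy columns gives

$$
a_0+b_0\le 2w_0/\Delta+6\Delta.\tag{10}
$$

The sets $R',C'$ can be placed in $\binom n{a_0}\binom m{b_0}$ ways. The skeleton and its placements therefore contribute $\binom n{a_0}\binom m{b_0}z^{w_0}G_1G_2$, where $G_1,G_2$ enumerate the two choices by weight.

Let $\mu$ be the Möbius function of the lattice of subspaces. Then

$$
G_1=\sum_{V\le U_1}\mu(V,U_1)\,\hat W_V^{\,m-b_0}.
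$$

For $G_2$, use the same inversion, followed by inclusion–exclusion over a set $J\subseteq C$ of columns that are required to stay light. Under this requirement, at most $3\Delta^2$ free rows are non-zero somewhere on $J$. The other free rows range over the light vectors of $V_J=\{u\in V:u|_J=0\}$. Hence

$$
G_2=\sum_{V\le U_2}\mu(V,U_2)\sum_{J\subseteq C}(-1)^{|J|}\sum_{s=0}^{3\Delta^2}\binom{n-a_0}{s}h_{V,J,s}(z)\,\hat W_{V_J}^{\,n-a_0-s}.
$$

Here $h_{V,J,s}$ enumerates the $s$ exceptional rows and does not depend on $n$ or $m$. For $J=\emptyset$, only $s=0$ occurs, with $h=1$.

All subspaces in $G_1$ and $G_2$ have length at most $3\Delta$. By (2), only finitely many weight polynomials occur, even as $q$ varies. Collect the terms according to these polynomials. The factors $\hat W^{-b_0}$ and $\hat W'^{\,-a_0-s}$ are power series in $z$ that do not involve $n$ or $m$, and we absorb them into $g_{W,W'}$. By (10), only finitely many skeletons affect each power of $z$, and (a) holds. The resulting identity holds for all non-negative integers $n,m$, so each of its coefficients is a polynomial identity.

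For (b), suppose that a subspace $V$ in $G_1$ has dimension $3$ and length $a\le\Delta$. Then $V=U_1$ and $U_2=0$. By (9), the columns of $B_0$ lie in $U_1$ and are light. Therefore $C'=\emptyset$ and $R'=R$, and these skeletons give $g_{W,1}=\binom naY_W$.

Suppose instead that a subspace $V_J$ in $G_2$ has dimension $3$ and length $a\le\Delta$. Then $V_J=U_2$ and $U_1=0$. Since $C$ is the support of $U_2$, we have $J=\emptyset$. By (9), the rows of $B_0$ are light, so $R'=\emptyset$ and $C'=C$. This gives $g_{1,W}=\binom maY_W$. ∎

The next lemma shows that the term belonging to $W_0$ cannot be cancelled, however $m$ is tied to $n$. Its second step uses the standard linear independence argument for exponentials over a differential field; compare [22].

**Lemma 8.** *Let $n_i\le m_i$ be positive integers with $n_i\to\infty$. Let $\lambda:\mathcal F\to K$ be $K$-linear. Suppose that, for each $w$, we have $\lambda\big(N_{3,w}(n_i,m_i)\big)=0$ for all large $i$. Then $\lambda$ vanishes on every point count.*

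*Proof:* By Lemmas 5 and 6, it suffices to prove $\lambda(Y_{W_0})=0$ for a polynomial $W_0$ of length $a$ as in Lemma 6. Put $\sigma=a+1$, and use Lemma 7 with $\Delta=2\sigma$.

*Step 1: Passing to a curve.* Apply $\lambda$ to the coefficients in (7), obtaining polynomials $\phi_w=\lambda(N_{3,w})\in K[n,m]$. Expand each in a basis of $K$ over $\mathbb R$. This gives real polynomials, each of which vanishes at all but finitely many points $(n_i,m_i)$.

If all these polynomials are zero, put $\psi(m)=m$. Otherwise, choose a non-zero one. For large $m$, its real zeros lie on finitely many branches $n=\psi(m)$, each given by a convergent real Puiseux series in $1/m$. Choose a branch containing infinitely many of the points. A convergent Puiseux series with arbitrarily large zeros is zero. So in both cases

$$
\phi_w(\psi(m),m)=0\quad\text{for all }w.
$$

Since $n_i\le m_i$ and $n_i\to\infty$, we have $\psi(m)\to+\infty$ and

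$$
\psi(m)=\gamma m+(\text{lower powers of }m),\qquad 0\le\gamma\le1.
$$

Choose $e$ so that $\psi$ lies in the field $\mathbb L=K((m^{-1/e}))$. From now on, $n$ stands for $\psi$. Applying $\lambda$ to (8) gives the following relation in $\mathbb L[[z]]$:

$$
\sum_{(W,W')}\lambda(g_{W,W'})\,E_{W,W'}=0,\qquad E_{W,W'}=\hat W^m\hat W'^{\,n}.\tag{11}
$$

*Step 2: Splitting the relation.* Give the monomial $z^wm^j$ the grade $w-\sigma j$. Let $\mathcal O\subset\mathbb L[[z]]$ be the ring of series whose grades are bounded below. For non-zero $f\in\mathcal O$, let $v(f)$ be its least grade, which exists because grades lie in $\frac1e\mathbb Z$. Parts of least grade multiply, so $v(fg)=v(f)+v(g)$. Thus $v$ extends to a valuation on the fraction field $\mathcal H$ of $\mathcal O$. Note that $\mathbb L\subset\mathcal O$.

The derivation $D=z\,d/dz$ preserves $\mathcal O$ and does not lower grades. Hence

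$$
v(Dh/h)\ge0\quad\text{for all non-zero }h\in\mathcal H.\tag{12}
$$

By Lemma 7(a), every $\lambda(g_{W,W'})$ lies in $\mathcal O$. Also $DE/E\in\mathcal O$ for each series $E=E_{W,W'}$, because its coefficients have degree at most one in $m$.

Call two such series *equivalent* if their ratio lies in $\mathcal H$. Pairwise inequivalent series are linearly independent over $\mathcal H$. To see this, take a shortest relation $\sum_jh_jE_j=0$, divide it by $h_1E_1$, and apply $D$. The result is a shorter relation, so it is trivial. Thus every $h_jE_j/(h_1E_1)$ is killed by $D$ and lies in $\mathbb L$, which contradicts inequivalence.

It follows that the terms of (11) in each equivalence class sum to zero.

*Step 3: The class of $W_0^m$.* Suppose that $E_{W,W'}$ is equivalent to $W_0^m$. By (12), the series

$$
D\big(m\log\hat W+n\log\hat W'-m\log W_0\big)
$$

has no monomial of negative grade. For $w\le a$, the monomial $z^wm$ has negative grade. Since $\Delta\ge a$, this gives

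$$
\log W+\gamma\log W'\equiv\log W_0\pmod{z^{a+1}}.\tag{13}
$$

By the positivity in Lemma 1, the lowest terms of $W-1$ and $\gamma(W'-1)$ cannot cancel. Lemma 6(a) and (13) therefore show that neither has a term of degree at most $a/2$ in $z$. So (13) becomes

$$
(W-1)+\gamma(W'-1)\equiv W_0-1\pmod{z^{a+1}}.
$$

Compare the coefficients of $q^3$. On the right, the coefficient is $z^a$. By Lemma 1 and $\dim W+\dim W'\le3$, there are only two possibilities:

- $W$ has dimension $3$ and length $a$, and $W'=1$;
- $\gamma=1$, $W'$ has dimension $3$ and length $a$, and $W=1$.

A weight polynomial of length $a$ has degree $a$ in $z$, so the congruence is an equality. Hence $(W,W')$ is $(W_0,1)$ or $(1,W_0)$.

By Step 2 and Lemma 7(b), for some $\beta\in\{0,1\}$,

$$
\lambda(Y_{W_0})\left(\binom naW_0^m+\beta\binom maW_0^n\right)=0.
$$

At $z=0$, the second factor is $\binom{\psi(m)}a+\beta\binom ma$. This is positive for large real $m$, so it is non-zero in $\mathbb L$. Therefore $\lambda(Y_{W_0})=0$. ∎

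We can now prove the main result.

**Theorem 2.** *Let $n_i\le m_i$ be any positive integers with $n_i\to\infty$. For each $i$, let $\Sigma_i\subset[0,1]$ be any set of $n_im_i+1$ sparsities. For every finite system $X$ of polynomial equations with integer coefficients, there are rational functions $\alpha_{i,p}(q)$, only finitely many of them non-zero, such that*

$$
\#X(F_q)=\sum_i\sum_{p\in\Sigma_i}\alpha_{i,p}(q)\,P_q(n_i,m_i;p)
$$

*for all but finitely many prime powers $q$.*

*Proof:* Suppose that $\#X$ is not in the $K$-span of these probabilities. Then some $K$-linear map $\lambda:\mathcal F\to K$ vanishes on all of them and has $\lambda(\#X)\ne0$. Interpolation in $\theta$ shows that $\lambda(c_w(n_i,m_i))=0$ for all $i$ and $w$.

Fix $w$. By (7), the values $\lambda(N_{r,w}(n,m))$, for $r\le w$ and all integers $n,m\ge0$, lie in one finite-dimensional real subspace of $K$. Hence the non-zero values have degrees in $q$ within a fixed interval $[-d,d]$. For large $i$, (4) gives

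$$
\sum_{r=0}^w\frac{(-1)^r\lambda(N_{r,w}(n_i,m_i))}{\prod_{j=0}^{r-1}(q^{m_i-j}-1)}=0.
$$

Once $m_i>2d+w$, the degrees of successive denominators differ by more than $2d$. The non-zero terms then have distinct degrees, so every term is zero. In particular, $\lambda(N_{3,w}(n_i,m_i))=0$ for all large $i$. Lemma 8 gives $\lambda(\#X)=0$, a contradiction. ∎

*Remark:* Conversely, $P_q(n,m;p)$ is a $K$-linear combination of point counts, since rank and support conditions are Boolean combinations of polynomial equations. So Theorem 2 identifies the span of these probabilities exactly. Lemma 8 also shows that the weight distributions of rank three matrices, whose determination is part of the problem in [12], have the same span along any such sequence.

### E. Consequences for Closed-Form Expressions

Fix arbitrary real functions $u_1,\dots,u_s$ of $q$. Call a function of $q$ *expressible* if, for all but finitely many $q$, it is obtained from $q$, real constants, $u_1,\dots,u_s$ and periodic functions of $q$ by finitely many arithmetic operations. Division is allowed by functions with only finitely many zeros. The expression, its length and its periods may depend arbitrarily on $n$, $m$ and $p_0$.

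**Corollary 2.** *There is an $n_0$, depending on $u_1,\dots,u_s$, such that for all $m\ge n\ge n_0$ the function $q\mapsto P_q(n,m;p_0)$ is expressible for at most $nm$ values of $p_0$. The same holds when $q$ ranges only over powers of two, if periodic functions are omitted from the definition.*

*Proof:* The expressible functions form a $K$-algebra. If the claim fails, Theorem 2 shows that this algebra contains every point count.

Restrict all functions to an infinite set $Q$ of field sizes on which each allowed periodic function is eventually constant, again ignoring finitely many values. The restricted functions lie in a localization of the $K$-algebra generated by $u_1,\dots,u_s$. This ring is Noetherian, so it has no infinite family of non-zero, pairwise orthogonal idempotents. We choose $Q$ so that point counts produce such a family.

For the first claim, let $\ell_1,\ell_2,\dots$ be the primes. Choose a sequence $j(k)\le k$ that takes every positive integer value infinitely often. A rational number that is not a cube has no cube root in a cyclotomic field. By Kummer theory, for $k\ge3$ the cube roots of $\ell_1,\dots,\ell_k$ generate an extension of $\mathbb Q(\zeta_{k!})$ with group $(\mathbb Z/3)^k$.

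Chebotarev's theorem thus gives increasing primes $q_k\equiv1\pmod{k!}$ such that $\ell_{j(k)}$ is the only cube modulo $q_k$ among $\ell_1,\dots,\ell_k$. On $Q=\{q_k\}$, every periodic function is eventually constant. The function $\frac13\#\{x:x^3=\ell_j\}$ is eventually the indicator of $j(k)=j$. These indicators are the required idempotents.

For the second claim, take $Q=\{2^k\}$. An integer lift of an irreducible polynomial of degree $d$ over $F_2$ has $d$ roots in $F_{2^k}$ if $d\mid k$, and has none otherwise. The functions $\mathbf 1[2^j\mid k]-\mathbf 1[2^{j+1}\mid k]$ are then the required idempotents. ∎

## IV. Explicit Results

We illustrate both sides of the threshold by exact evaluation. Put $u=(1-p_0)/(q-1)$.

For each $n\le6$, grouping (3) by rank function gives a sum of $m$-th powers whose number of terms does not depend on $q$ or $m$. For example,

$$
P(3,m)=1-q^3p_0^{3m}+\sum_{a=1}^3\binom3a(q-1)^{a-1}\left[q\big(p_0^3+(q-1)p_0^{3-a}u^a\big)^m-\Big(\frac{1+(q-1)\theta^a}{q}\Big)^m\right].
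$$

At $q=2$, $p_0=1/2$ and $m=3$, this gives $21/64=|GL_3(F_2)|/2^9$, as it should.

For $n=m=7$, equation (6) has $\nabla_k=7!\,\delta_k^7$. Substituting $\theta=p_0-u$ and $1-\theta=qu$ gives

$$
\sum_{A\in GL_7(F_q)}z^{\operatorname{wt}A}\simeq30\cdot7!\,\eta\,(q-1)^{13}\Big(q^6z^{28}(1-z)^{21}-q^3z^{21}(1-z)^{28}\Big).
$$

The right side vanishes at $z=1$, in agreement with the RLNC formula. Its first term has weight 21, the size of Stembridge's support, and $30\cdot7!$ is the number of labeled copies of that support.

For $n=7$, fixed $m\ge7$ and fixed $0<p_0<1$, the factor multiplying $\eta$ in (6) is asymptotic to

$$
-30\cdot7!\binom m7p_0^{7m-21}(1-p_0)^{21}q^{-5}\qquad(q\to\infty).
$$

So for $n=7$ there are no exceptional sparsities in $(0,1)$. The term is small for large $q$. Our results rule out exact rational expressions, and they do not conflict with the good numerical accuracy reported in [1].

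## V. Conclusion and Future Work

We determined how the decoding success probability of SRLNC depends on the field size. One rational expression in $q$ and $p_0$ exists exactly when there are at most six source packets, and the law of an entry of the inverse matrix has the same threshold. Along every sequence of growing generation sizes, the probabilities at varying sparsities span all point counts over finite fields. No finite list of auxiliary functions therefore gives arithmetic expressions for large generations.

Two questions remain. Our proof gives no explicit value of $n_0$ in Corollary 2, and it would be interesting to find the first generation size at which congruence conditions on $q$ cease to suffice. Also, Theorem 2 combines several sparsities for each size. We do not know whether one fixed sparsity in $(0,1)$ is always enough.

## Appendix

*Proof of Lemma 3:* A subspace of dimension $k$ is the row space of $|GL_k(F_q)|$ generator matrices. Its rank function specifies the zero columns and the classes of proportional columns. Up to a rational factor, we must therefore count tuples of distinct projective points with a given rank function.

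For $k\le2$, this count is a polynomial in $q$. Passing to $U^\perp$ dualizes the rank function and handles $k\ge n-2$. For $n\le7$, this leaves $k=3$, together with its dual case $k=4$, $n=7$.

For a family $I$ of triples in $[s]$, where $s\le7$, let $A(I)$ count the tuples of distinct points in the plane whose collinear triples are exactly $I$. Let $B(I)$ count those in which at least the triples of $I$ are collinear. Then

$$
A(I)=\sum_{J\supseteq I}(-1)^{|J\setminus I|}B(J).
$$

In a family $J$, repeatedly merge sets that share two points. This produces *lines* of size at least three, any two of which share at most one point.

Suppose that some point lies on at most two lines. Place the other points first. The last point must avoid them, and must lie in the whole plane, on one determined line, or at the intersection of two distinct determined lines. In each case, the number of choices is a polynomial in $q$ that depends only on the pattern of the other points. By induction on $s$, the count $B(J)$ is a polynomial.

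Otherwise, every point lies on at least three lines. This forces $s=7$ and makes $J$ a Fano plane. A tuple counted by $B(J)$ then either has exactly this pattern or is entirely collinear. The Fano plane is realizable only in characteristic two, where its realization is projectively unique. Hence $B(J)\simeq\eta\,|PGL_3(F_q)|$.

Thus $A(I)$ is a polynomial for $s\le6$, while for $s=7$,

$$
A(I)\simeq\eta\,|PGL_3(F_q)|\sum_{\Phi\supseteq I}(-1)^{7-|I|}.
$$

Multiplying by $(q-1)^7/|GL_3(F_q)|$ and adding the dual subspaces proves the lemma. ∎

*Proof of Lemma 4:* The class of sets in the statement is closed under taking subsets. By inclusion–exclusion, it suffices to show that the rank distribution is rational for a matrix $B$ with independent uniform entries on $S$ and zeros elsewhere. Delete the empty rows.

Suppose first that at most six rows remain. Let $S_j$ be the set of positions in column $j$. The expected number of $k$-dimensional subspaces of the left kernel of $B$ is

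$$
\sum_{\dim U=k}\ \prod_jq^{-\rho_U(S_j)},
$$

which is rational by Lemma 3. These expectations determine the rank distribution through a unitriangular system of Gaussian binomial coefficients. So that distribution is rational.

In the other cases, some row has at most two positions. Condition on its entries. If the row is zero, delete it. If it has one non-zero entry, delete the row and that column, lowering the rank by one. If it has two, clear one by a column operation and then proceed in the same way. The modified column is uniform on the union of the two original column supports, with the deleted row removed.

In every case, the remaining matrix has independent uniform entries on a strictly smaller set of positions, of size at most 20. Induction on $|S|$ completes the proof. ∎

*Proof of Lemma 5:* Choose five points with no three collinear. The first four can be chosen in $|PGL_3(F_q)|$ ways, and the fifth in $(q-2)(q-3)$ ways. Use coordinates in which the first four are the affine points $(0,0)$, $(1,1)$ and the horizontal and vertical points at infinity. Their joins give the horizontal axis, the diagonal and the line at infinity. Intersecting the last two gives the point at infinity of slope one.

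Represent each variable $x$ of $X$ by a point $(x,0)$. This is an arbitrary point on the horizontal axis other than its point at infinity. We use three kinds of construction.

- Horizontal and vertical lines, intersected with one another, the axis and the diagonal, produce $(x,y)$ from $(x,0)$ and $(y,0)$, and conversely. In particular, they produce $(1,0)$.
- The line of slope one through $(x,y)$ meets the axis at $(x-y,0)$.
- The line through $(0,0)$ and $(1,y)$ meets the vertical line through $(x,0)$ at $(x,xy)$.

For all values of the variables, each step intersects two distinct lines, each spanned by two distinct points. So each new point is uniquely determined by two collinearity conditions. We can thus construct $(f,0)$ for each polynomial $f$ of $X$, and require it to coincide with $(0,0)$.

The resulting tuples number $|PGL_3(F_q)|(q-2)(q-3)\#X(F_q)$. They are defined by conditions on coincidence and collinearity that do not depend on $q$. Partition them according to their full coincidence and collinearity data, and delete repeated points. Each class that occurs over some field is counted by $A_\tau$ for a good pattern $\tau$. ∎
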